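# The limits of superrelaxation in minimizing quadratic functions subject to bound constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without constraints, the gradient method with Chebyshev steplengths minimizes a quadratic function with condition number $\kappa$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. We prove that no positive steplengths chosen in advance retain this rate under bound constraints, and we determine the best exponent of $\kappa$. Let $p=1/\log_2(1+\sqrt2)\approx0.7864$ and $0<\gamma<p$. For any $N$ positive steplengths and $\kappa\ge2$, there is a bound constrained quadratic problem with at most $6(N+1)$ variables and Hessian spectrum in $[1/\kappa,1]$ on which the relative error of the gradient projection method is at least $c\exp(-CN/\kappa^\gamma)$. The constants depend only on $\gamma$. Together with the upper bound of Bok and Altschuler, this shows that the optimal exponent is $p$. In the maximum norm, for a given number of iterations and a given upper limit on the steplengths, the lower bound holds on a single problem of large dimension for all steplength rules, including adaptive ones.

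**AMS classification:** Primary 65K05; Secondary 90C20, 90C60

**Key words and phrases:** quadratic programming, bound constraints, gradient projection, long steps, rate of convergence, lower bounds.

**Short title:** Limits of superrelaxation

## 1 Introduction

Let $A$ be a symmetric positive definite matrix, let $b$ and $\ell$ be vectors, and consider the problem

$$\min_{x\in\Omega}f(x),\qquad f(x)=\tfrac12x^TAx-b^Tx,\qquad \Omega=\{x:x\ge\ell\}. \tag{1.1}$$

A basic tool for its solution is the gradient projection method

$$x^k=P_\Omega\big(x^{k-1}-\alpha_k g(x^{k-1})\big),\qquad g(x)=Ax-b. \tag{1.2}$$

We scale $f$ so that the spectrum of $A$ lies in $[1/\kappa,1]$ and ask how much can be gained by taking long steps $\alpha_k$.

Dostál and Schöberl [7] proved a linear rate for the active set algorithm MPRGP, whose reduced projection steps have length at most $\|A\|^{-1}$. Dostál, Domorádová, and Sadowská [6] extended the analysis to superrelaxed steps of length up to $2\|A\|^{-1}$. Longer steps performed better in their experiments, although their one step estimate predicted the opposite, and they looked for the explanation in chains of consecutive projection steps. This raises the question of what such chains can achieve when the steplengths are allowed to vary without any restriction.

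For $\Omega=\mathbb R^n$, the answer goes back to Young [14]. The reciprocals of Chebyshev nodes reduce the error by a factor $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ steps, which is also the worst case order of the conjugate gradient method. Bok and Altschuler [4] pointed out that already two Chebyshev steps can fail to contract when a projection is inserted. They also proved that the silver steplengths of Altschuler and Parrilo [1] work with projections and need $O(\kappa^p\log(1/\varepsilon))$ iterations, where

$$p=1/\log_2(1+\sqrt2)=0.7864\ldots$$

Their result covers all smooth strongly convex functions, so one might hope to do better for (1.1). To our knowledge, the best lower bound available for (1.1) has been the unconstrained one, with exponent $1/2$.

We close this gap in the exponent. For every $\gamma\in(0,p)$, every $\kappa\ge2$, and any positive $\alpha_1,\dots,\alpha_N$ fixed in advance, Theorem 7.1 provides a problem (1.1) with at most $6(N+1)$ variables and solution $\widehat x$ such that

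$$\|x^N-\widehat x\|\ge c\exp(-CN\kappa^{-\gamma})\,\|x^0-\widehat x\|.$$

The cost function and the projected gradient obey corresponding bounds. Thus, as far as the exponent is concerned, simple bounds remove the whole advantage that quadratic functions have over general smooth convex functions. Theorem 8.1 extends the bound to bounded steplengths chosen by any rule, such as those of [3, 5], provided that the error is measured in the maximum norm.

Lower bounds for unconstrained minimization of general smooth convex functions were obtained recently by Ma and Chen [12] and Jung, Cho, and Yun [10]. Ye and Liu [13, 11] reached the silver exponent, and Jeong and Hong [9] made the bound sharp up to a constant. These results do not apply to (1.1). Their hard functions are necessarily nonquadratic, whereas the only nonlinearity in (1.2) is a componentwise projection, which is nonexpansive for every steplength.

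We borrow three ideas from this work. They are the selection of long steps at which the trajectory enters a new direction [12], the recursive analysis of an extremal sequence of steps [10, 13], and the bending of the trajectory between the selected steps [13]. Section 4 proves the versions that we need.

The new ingredients concern the quadratic structure. The first is a lemma that reproduces a subgradient trajectory of a piecewise linear function, with a quadratic term added, *exactly* by gradient projections for a problem (1.1). The second is a one-sided coupling of such problems. It is needed because a constant Hessian cannot be switched off, so later long steps can excite the parts of the problem that have already been used.

Section 2 fixes the notation and Section 3 introduces the coupling. Sections 4 to 6 show that a suitable block of steps amplifies errors. The lower bounds follow in Sections 7 and 8.

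## 2 Notations and preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $e_i$ for coordinate vectors, and $[\mathcal S]$ for the number that is $1$ if the statement $\mathcal S$ is true and $0$ otherwise. The projected gradient $g^P(x)$ is the negative of the projection of $-g(x)$ to the tangent cone of $\Omega$ at $x$. Notice that $(\sqrt2-1)^p=1/2$.

It is convenient to use lower bounds, upper bounds, and constraints of the form $y-m\le\text{const}$, with each variable occurring in at most one constraint. A variable that occurs in none is called *free*. Such a problem is reduced to (1.1) by rotating each plane $(y,m)$ and changing signs. The remaining variables are given lower bounds so low that they affect neither the solution nor the first $N$ iterates. The reduction commutes with (1.2) and preserves the cost and the Euclidean norms.

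A *block* $I$ is a possibly empty sequence of consecutive steplengths. Its *length* $|I|$ is their sum. The upper bound quoted above is the following result.

**Theorem 2.1** (Bok and Altschuler [4, Theorem 1]). *For $n=2^k-1$, there are $n$ positive steplengths such that every problem (1.1) with $\|A\|\le1$ satisfies*

$$f(x^n)-f(\widehat x)\le\tfrac12n^{-1/p}\|x^0-\widehat x\|^2 .$$

## 3 Chains of quadratic problems

All problems in this section have Hessian spectrum in $[1/\kappa,1]$ and solution $0$. A *stage* is such a problem with two distinct free variables, its *input* and its *output*.

A problem with an initial point and a free variable $y$ is a *chain of speed $v>0$ at time $k$* if its iterates satisfy

$$y^0=0,\qquad y^i\le y^k\quad(i\le k),\qquad -\frac{\partial f}{\partial y}(x^k)\ge v .$$

We attach a stage with input $m$ to this chain as follows. We add its variables, starting at $0$, its cost function, its constraints, and the constraint

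$$y-m\le y^k .$$

The solution is still $0$, and nothing changes up to time $k$. Step $k+1$ violates the new constraint, and the projection divides the violation equally between $y$ and $m$. Hence $m$ jumps to a value

$$J\ge\alpha_{k+1}v/2,$$

while the other new variables remain $0$. From then on, the stage performs its own gradient projection steps, except that after each step $m$ may receive a *nonnegative* increment. We shall need no other information about the older variables, which may oscillate arbitrarily.

We say that a block $I$ of $n$ steps *has gain $V$* if the following holds whenever $I$ comes directly after step $k+1$. To every chain at time $k$ we can attach a stage with at most $6(n+1)$ variables, whose output makes the result a chain of speed $VJ$ at time $k+1+n$. The stage may depend on the chain. Attaching two stages in succession shows that

$$I_1,\ I_2\text{ have gains }V_1,\ V_2\quad\Longrightarrow\quad (I_1,\alpha,I_2)\text{ has gain }V_1V_2\,\alpha/2. \tag{3.1}$$

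**Lemma 3.1.** *If $1\le T\le\kappa/9$ and $|I|\le T$, then $I$ has gain $1/(18T)$.*

Proof: Put $\lambda=1/(9T)$ and use the *elementary stage* with input $m$, output $y$, no constraints, and cost

$$\lambda(m^2-my+y^2).$$

Its eigenvalues are $\lambda$ and $3\lambda$. Consider a unit increment of $m$ followed by steps $\alpha_i$ of total length at most $T$, and put $\pi(t)=\prod(1-\alpha_it)$. Then $m+y=\pi(\lambda)\le1$ and $m-y=\pi(3\lambda)\ge2/3$, so the speed of $y$ is

$$\lambda(m-2y)=\tfrac\lambda2\big(3\pi(3\lambda)-\pi(\lambda)\big)\ge\lambda/2 .$$

By superposition, the speed is at least $\lambda J/2$ throughout the block. In particular, $y$ increases. $\square$

The same proof shows that an elementary stage started from $m=1$, $y=0$ is itself a chain. Hence a block whose first stage is elementary may also stand at the beginning of the iteration, with $J=1$.

Fix $\delta\in(0,p)$ and define

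$$W_H(I)=\sum_{\alpha\in I}\min\{\alpha/H,1\}^\delta .$$

**Lemma 3.2.** *There is a constant $C_0$ such that, for $1\le H\le\kappa/36$, every block $I$ has gain $H^{-1}\exp(-C_0(1+W_H(I)))$. This gain is obtained from elementary stages with $T=4H$.*

Proof: Select all steps $\alpha\ge H$. Cut each remaining run of steps into pieces of length in $[H,2H)$ and a remainder shorter than $H$. Select also the largest step of each piece. The gaps between the selected steps have length at most $4H$. By Lemma 3.1 and (3.1), $I$ has gain

$$\frac1{72H}\prod_{\alpha\text{ selected}}\frac{\alpha}{144H}.$$

A step $\alpha\ge H$ contributes a factor at least $1/144$, and it contributes $1$ to $W_H(I)$. If $\alpha$ is the largest step of a piece $I'$, then

$$1\le|I'|/H\le(\alpha/H)^{1-\delta}W_H(I').$$

Therefore $W_H(I')\ge1$ and $\alpha/H\ge\exp(-W_H(I')/(1-\delta))$. The estimate follows. $\square$

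## 4 Auxiliary results

The first lemma explains the value of $p$. Its proof follows the extremal argument of [10, 13]. The equation at the end of the proof is the one that governs the composition of silver steplengths [8, 15].

**Lemma 4.1.** *Consider a sequence $\sigma_0,a_1,\sigma_1,\dots,a_n,\sigma_n$ with $\sigma_i>0$ and $a_i\ge0$. For $\mathcal T\subseteq\{1,\dots,n\}$, delete the terms $a_t$ with $t\in\mathcal T$. Let $\Phi_{\mathcal T}$ be their product divided by the product of the sums of the $|\mathcal T|+1$ remaining segments. Then*

$$\Phi:=\max_{\mathcal T}\Phi_{\mathcal T}\ge\Big(\sum_i\sigma_i^p\Big)^{-1/p}.$$

Proof: We use induction on $n$, the case $n=0$ being trivial. The function $\Phi$ is positive and continuous in $a$. It tends to infinity with $\|a\|$, as is seen by passing to a subsequence and selecting the coordinates that tend to infinity. So we may assume that $a$ minimizes $\Phi$. Call $\mathcal T$ *tight* if $\Phi_{\mathcal T}=\Phi$. Then $a_t>0$ for all $t$ in a tight set.

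Adding $t$ to $\mathcal T$ splits a segment into parts with sums $L$ and $R$, and multiplies $\Phi_{\mathcal T}$ by $a_t(L+a_t+R)/(LR)$. For $a_t>0$, this factor strictly decreases in $L$ and $R$. Hence any two tight sets satisfy

$$\Phi_{\mathcal T\cup\mathcal T'}\,\Phi_{\mathcal T\cap\mathcal T'}\ge\Phi_{\mathcal T}\,\Phi_{\mathcal T'},$$

with strict inequality if they are nonempty and disjoint. Thus intersections of tight sets are tight, and any two nonempty tight sets intersect.

The empty set is tight. Otherwise some $t$ would belong to all tight sets, and decreasing $a_t$ would decrease $\Phi$. Some nonempty set is tight, since otherwise increasing $a_1$ would decrease $\Phi$.

The intersection of all nonempty tight sets is therefore nonempty and tight. If it contained two indices, we could perturb the two corresponding terms so that their sum increases and their product decreases. This would again decrease $\Phi$. So some set $\{t\}$ is tight.

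Let $L$ and $R$ be the sums on the two sides of $a_t$, and let $Z=L+a_t+R$. Then $\Phi=1/Z=a_t/(LR)$. Since no subset on either side improves on $\{t\}$, induction gives $L^p+R^p\le\sum\sigma_i^p$. The numbers $x=L/Z$ and $y=R/Z$ satisfy $x+y+xy=1$, and it remains to show that $x^p+y^p\ge1$.

By symmetry, let $x\le x_*=\sqrt2-1$, with $y=(1-x)/(1+x)$. The function $x^p+y^p$ equals $1$ at $x=0$ and at $x=x_*$. Its derivative has the sign of

$$D(x)=(1-p)\log(y/x)+\log\big((1+x)^2/2\big).$$

We have $D(0+)=\infty$, $D(x_*)=0$, and

$$x(1-x^2)D'(x)=-(1+p)x^2+2px-(1-p).$$

This quadratic is negative at $0$ and positive at $x_*$, because $p>1/\sqrt2$. So $D$ first decreases and then increases, and its sign changes once, from plus to minus. Hence $x^p+y^p\ge1$. $\square$

Given indices $1<t_1<\dots<t_M\le n$, called *events*, we define the *phase* $j(k)$ of iterate $k$ as the number of events not exceeding $k$. Thus step $t_j$ leads from phase $j-1$ to phase $j$.

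The next lemma is a piecewise linear version of the bending construction of Ye and Liu [13].

**Lemma 4.2.** *For any $r_0\ge1$ and $a>0$, there are an integer $Q\ge2$ and numbers $\rho\in(0,1)$ and $K$ with the following property.*

*Let $\tau_1,\dots,\tau_n>0$ have sum at most $2$. Select $r\le r_0$ indices $1<k_1<\dots<k_r$, with $r\ge1$, which split the other steps into gaps of lengths $S_0,\dots,S_r$. Suppose that $\tau_{k_i}\ge a$ and $S_i\ge a$ for $i\ge1$. In each gap $i\ge1$, let $Q$ steps be marked so that cutting the gap after each marked step gives parts of lengths $T_0,\dots,T_Q$ with $0<T_{j+1}\le\rho T_j$. Take the selected and marked steps as the events.*

*Then there are vectors $s_0=e_0,s_1,\dots,s_M$ and $\zeta^0,\dots,\zeta^n$ in $\mathbb R^{r+1}$, of norm at most $K$, such that*

$$\zeta^k=\zeta^{k-1}-\tau_ks_{j(k-1)},\qquad \langle s_{j(k)}-s_l,\zeta^k\rangle\ge0\quad\text{for all }k,l, \tag{4.1}$$

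$$\zeta^{k_1-1}=\zeta^n=0,\qquad \langle e_r,\zeta^k\rangle\ge0\ \ (k\ge0),\qquad \langle e_0,\zeta^k\rangle\le1\ \ (k\ge k_1), \tag{4.2}$$

$$\langle e_r,s_M\rangle\ge\frac12\prod_{i=1}^r\frac{\tau_{k_i}}{S_i}. \tag{4.3}$$

Proof: Choose $Q$ so that $\theta=\pi/(2Q)$ satisfies $(\cos\theta)^{Qr_0}\ge3/4$. The constants in $O(\rho)$ below depend only on $r_0$ and $a$.

We first treat one gap, working in the plane. Let $n_j$ be the unit vector at the angle $j\theta$. Put

$$Z_j=z_jn_j,\qquad P_j=\sum_{i=j}^QT_iZ_i,\qquad P_{Q+1}=0.$$

Starting from $z_Q>0$, define the $z_j$ backwards by $\langle Z_{j-1}-Z_j,P_j\rangle=0$. The angle of $P_j$ lies in $[j\theta,\pi/2]$, is less than $\pi/2$ for $j<Q$, and increases with $j$. Therefore $z_{j-1}\ge z_j>0$, and $Z_j-Z_{j-1}$ is a positive multiple of the counterclockwise normal of $P_j$.

The trajectory that starts at $P_0$ and uses $Z_j$ in part $j$ runs along the segments $[P_j,P_{j+1}]$ to the origin. For $P$ on the $j$th segment, $\langle Z_i-Z_{i-1},P\rangle$ is nonnegative if $i\le j$ and nonpositive if $i>j$. Summing these inequalities gives $\langle Z_j-Z_l,P\rangle\ge0$ for all $l$.

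The direction of $P_j$ is $n_j+O(\rho)$. If the gap has length $S$, it follows that

$$\|Z_Q\|=\big((\cos\theta)^Q+O(\rho)\big)\|P_0\|/S .$$

For small $\rho$, we also have $\langle Z_j,P\rangle\ge\frac12\|Z_j\|\,\|P\|$ on the $j$th segment.

Now start from $\zeta^0=S_0e_0$ with $s_0=e_0$. The trajectory reaches the origin just before step $k_1$. Inductively, if $s$ is the last vector used before gap $i$, then step $k_i$ leads from the origin to $-\tau_{k_i}s$. Scale the planar construction for gap $i$ and embed it isometrically so that $P_0$ becomes $-\tau_{k_i}s$ and its counterclockwise unit normal becomes $e_i$.

The last vector of gap $i$ then has direction $e_i+O(\rho)$. All vectors and points of that gap lie within an angle $O(\rho)$ of the cone generated by $-e_{i-1}$ and $e_i$. Those of gap $0$ lie on the ray of $e_0$. Vectors from two different cones have nonpositive inner product.

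The norms of all $s_l$ lie between positive constants independent of small $\rho$. Thus, for $s_l$ and $\zeta^k$ from different gaps,

$$\langle s_l,\zeta^k\rangle\le O(\rho)\|\zeta^k\|\le\langle s_{j(k)},\zeta^k\rangle$$

if $\rho$ is small enough. This completes the proof of (4.1). The same description gives (4.2) and (4.3) for small $\rho$. In particular, $\langle e_r,\zeta^k\rangle$ is zero before the last gap, and nonnegative in it because the angles of the $P_j$ increase. $\square$

## 5 Realization by bound constraints

The inequality in (4.1) says that $s_{j(k)}$ is a subgradient of $\max_l\langle s_l,\cdot\rangle$ at $\zeta^k$. We now reproduce such trajectories with a constant Hessian.

Each linear piece will be represented by a slack variable, which is at its bound while that piece is in use. An event clips some variables and leaves an error along a single direction. The curvature in that direction is chosen so that a later short step removes the error exactly.

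In this section and the next one, $\lambda=1/9$.

**Lemma 5.1.** *For any $M\ge1$, $K\ge1$, and $a\in(0,1]$, there are $\beta_0\in(0,a)$ and $L_0$ with the following property.*

*Let $\alpha_1,\dots,\alpha_n>0$ have sum at most $1$, and let $t_1,\dots,t_M$ be events with $\alpha_{t_j}\ge a$. Let vectors $s_j$ and $\xi^k$ of norm at most $K$ satisfy*

$$\xi^k=\xi^{k-1}-\alpha_k(s_{j(k-1)}+\lambda\xi^{k-1}),\qquad \langle s_{j(k)}-s_l,\xi^k\rangle\ge0\quad\text{for all }k,l .$$

*Suppose that $\sigma>0$ and that, for each $j$, the first step of length at least $\sigma$ after $t_j$ exists and has length $\beta_j\le\beta_0$.*

*Then there is a problem in free variables $\xi$ and $5M+2$ further variables $w$, some of them bounded below, whose Hessian has spectrum in $[\lambda,L_0/\sigma]$ and which satisfies the following.*

*(i) The iterates (1.2) from $(\xi^0,0)$ are $x^k=(\xi^k,w^k)$ with $\|w^k\|\le1$. The $\xi$-part of $g(x^k)$ is $s_{j(k)}+\lambda\xi^k$.*

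*(ii) In phase $0$, we have $g(x^k)=\nu-v^k$ and $x^{k+1}=x^k+\alpha_{k+1}v^k$ whenever step $k+1$ is not an event. Here $v^k=\prod_{i\le k}(1-\alpha_i\lambda)\,v^0$, and the Hessian maps $v^0$ to $\lambda v^0$. The $w$-part of $v^0$ has norm at most $1$. The vector $\nu\ge0$ is supported on one variable, which is at its bound, and $v^0$ vanishes there.*

Proof: Since $\beta_j<a$, the step $\beta_j$ precedes the next event. By a *steady step with force $F$* we mean the map $x\mapsto x-\alpha(F+\lambda x)$. The new variables are

$$w=(q_1,\dots,q_M;\ q'_1,\dots,q'_M;\ u_0,\dots,u_M;\ z),\qquad z\in\mathbb R^{2M+1}.$$

Put

$$\eta=\frac1{10M},\qquad \Delta=\frac{a\eta^2}{32},\qquad \eta'=\sqrt{\frac{\Delta}{6M}},\qquad \varepsilon=\sqrt\sigma .$$

We shall choose a large $\omega\ge1$ and then a small $\beta_0\le1/\omega$. The constants in $O(\cdot)$ depend only on $M$, $K$, and $a$. Notice that $\varepsilon^2\le\beta_j$ for all $j$.

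*Step 1. A nominal trajectory.* We define $\bar x^k$, starting at $(\xi^0,0)$, by steady steps with force $\bar F_j$ from the iterates of phase $j$. A jump $\bar c_j$ is added after step $t_j$, and $\bar r_j$ denotes the point just before this jump. The components are as follows.

- On $\xi$, the force is $s_j$. On $u$, it is $0$. On $z$, it is $\eta'e_j$. These variables have no jumps.
- On $q_i$, the force is $\eta$ in phases $j<i$. Step $t_i$ decreases $q_i$ by at least $a\eta/2$. Its lower bound $\ell_i$ is placed at the midpoint of this step, and $\bar c_i$ returns it to $\ell_i$. In phases $j\ge i$, the force is $-\lambda\ell_i\in(0,\eta/9]$, so $q_i$ stays at $\ell_i$.
- On $q'_i$, the force is $\eta'$ in phases $j<i$ and $-\eta'$ in phases $j\ge i$. Its only jump is $a\eta'/4$, at event $i$. It first decreases and then increases, with speed at least $\eta'/2$.

The two forces on $q_i$ are the slopes of a convex piecewise linear function with a kink at $\ell_i+a\eta/8$. At every nominal iterate, the piece with the current slope exceeds the other piece by at least $a\eta^2/16=2\Delta$.

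Let $\chi_j$ be the sum of the intercepts of the pieces used in phase $j$, and put

$$N^j_l(x)=\langle\bar F_j-\bar F_l,x\rangle+\chi_j-\chi_l-\Delta[l\ne j].$$

The variables $\xi$ contribute a nonnegative term to $N_l^{j(k)}(\bar x^k)$. The variables $q'$ and $z$ contribute at most $6M\eta'^2=\Delta$ in absolute value. The same estimates apply at $\bar r_j$, where $q_j$ is already below its kink. Hence

$$N^{j(k)}_l(\bar x^k)\ge0,\qquad N^j_j\equiv0,\qquad N^{j-1}_j(\bar r_j)<0. \tag{5.1}$$

*Step 2. The slack variables.* We construct a second trajectory $X^k$ from $(\xi^0,0)$ in the same way, with forces $F_j$ and jumps $c_j+h_j$. The vector $c_j$ will be the correction made by the projection. Let $r_j$ be the point just before the jump.

On $\xi$ and $q$, we put $F_j=\bar F_j$, $c_j=\bar c_j$, and $h_j=0$. On $q'$ and $z$, we put $c_j=\bar c_j$. The $u_l$-component of $X^k$ is prescribed as

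$$\varepsilon\big(N_l^{j(k)}(\bar x^k)-N^0_l(\bar x^0)\big), \tag{5.2}$$

and its lower bound is $-\varepsilon N^0_l(\bar x^0)$.

An affine function $U$ of $\bar x$ changes under the nominal steady step as a variable with force $-\lambda U(-\bar F_j/\lambda)$. Thus (5.2) determines the $u$-parts of $F_j$ and of $c_j+h_j$. We split the jump by setting

$$(c_j)_{u_l}=\varepsilon\max\{-N_l^{j-1}(\bar r_j),0\}.$$

The $u$-parts of $F_j$, $c_j$, and $h_j$ are all $O(\varepsilon)$. By (5.1), the values (5.2) are feasible, $u_j$ is at its bound in phase $j$, and $(h_j)_{u_j}=0$.

*Step 3. The remaining components.* We put $(h_l)_{q'_l}=0$ and $1/\beta'_l=1/\beta_l-\lambda$. For $0\le j\le M$ and $1\le l\le M$, define $E_{jl}$ and $Y_{jl}$ by the linear equations

$$E_{jl}=Y_{jl}-Y_{0l}+\frac{(h_l)_{u_j}-(h_l)_{u_0}}{\varepsilon},\qquad Y_{jl}=\beta'_l\big(\omega(F_j)_{q_l}-\lambda E_{jl}\big).$$

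They have a unique solution, with $E_{0l}=0$, $E_{jl}=O(1)$, and $Y_{jl}=O(\omega\beta_l)$.

Only the $u$-parts contribute to $\langle h_l,c_l\rangle$, so this number is already known and is $O(\varepsilon^2)$. Put

$$R_l=\omega(c_l)_{q_l}+E_{ll}-E_{l-1,l}-\langle h_l,c_l\rangle/\beta'_l .$$

Then $\omega a\eta/4-O(1)\le R_l\le O(\omega)$.

We claim that the remaining components can be chosen so that

$$\langle h_l,c_j\rangle=\beta'_l(E_{jl}-E_{j-1,l})\quad(j\ne l),\qquad \langle F_l,c_j\rangle=\langle\bar F_l,\bar c_j\rangle-Y_{lj}, \tag{5.3}$$

$$\langle F_l,F_j\rangle=\langle\bar F_l,\bar F_j\rangle,\qquad \langle F_j,h_l\rangle=Y_{jl},\qquad \langle h_l,h_j\rangle=\beta'_lR_l[l=j]. \tag{5.4}$$

The vector $c_j$ has no $z$-part, and its only $q'$-component is $a\eta'/4$ at $q'_j$. So (5.3) determines the $q'$-parts, and gives

$$(h_l)_{q'_j}=O(\beta_l),\qquad (F_l)_{q'_j}=(\bar F_l)_{q'_j}+O(\omega\beta_0).$$

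Equations (5.4) now prescribe the Gram matrix of the $z$-parts of the $2M+1$ vectors $F_j$ and $h_l/\sqrt{\beta'_l}$. This matrix has the form

$$\begin{pmatrix}\eta'^2I+O(\omega\beta_0)&O(\omega\sqrt{\beta_0})\\ O(\omega\sqrt{\beta_0})&\operatorname{diag}(R_l)+O(1)\end{pmatrix}.$$

It is positive definite if $\omega$ is large and $\beta_0$ is then small. Hence the required $z$-parts exist.

We place the lower bound of $q'_i$ at its value in $X^{t_i}$. Its values differ from the nominal ones by $O(\omega\beta_0)$. Before event $i$, and from the point $r_{i+1}$ on, the nominal values exceed the one at time $t_i$ by at least $a\eta'/4$. During phase $i$, the variable increases. Consequently, for small $\beta_0$, every $X^k$ is feasible and

$$P_\Omega(r_j)=r_j+c_j=X^{t_j}-h_j. \tag{5.5}$$

*Step 4. The Hessian.* Put

$$G_j=F_j+\varepsilon^{-1}e_{u_j},\qquad d_j=G_j-G_0,\qquad b_l=h_l/\beta'_l-\omega e_{q_l}.$$

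By (5.3) and (5.4), $\langle F_l,c_j+h_j\rangle=\langle\bar F_l,\bar c_j\rangle$. Induction on $k$ gives $\langle F_l,X^k\rangle=\langle\bar F_l,\bar x^k\rangle$. Substituting (5.2), we obtain

$$\langle d_l,X^k-X^0\rangle=\Delta\big([j(k)=l]+[j(k)\ne0]\big),\qquad 1\le l\le M. \tag{5.6}$$

The definitions of $E$, $Y$, and $R$ give

$$\langle d_j,h_l\rangle=E_{jl},\qquad \langle b_l,h_j\rangle=R_l[l=j], \tag{5.7}$$

$$\langle b_l,F_j\rangle=-\lambda E_{jl},\qquad \langle b_l,c_j+h_j\rangle=E_{jl}-E_{j-1,l}.$$

Since $\langle b_l,X^0\rangle=0$, the last two identities imply by induction that

$$\langle b_l,X^k-X^0\rangle=E_{j(k),l}. \tag{5.8}$$

Let $D$ be the matrix with columns $d_1,\dots,d_M,b_1,\dots,b_M$. With $E=(E_{jl})_{j,l\ge1}$ and $\mathbf 1$ the vector of ones, put

$$\Gamma=\begin{pmatrix}\Delta(I+\mathbf 1\mathbf 1^T)&E\\ E^T&\operatorname{diag}(R_l)\end{pmatrix},\qquad A_0=D\,\Gamma^{-1}D^T .$$

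For large $\omega$, the smallest eigenvalue of $\Gamma$ is at least $\Delta/2$, so $A_0$ is symmetric positive semidefinite. By (5.6)–(5.8), the vector $D^T(X^k-X^0)$ is zero in phase $0$ and is column $j$ of $\Gamma$ in phase $j\ge1$. Similarly, $D^Th_l$ is column $M+l$. Therefore

$$A_0(X^k-X^0)=d_{j(k)},\qquad A_0h_l=b_l .$$

Moreover, $\|d_l\|=O(1/\varepsilon)$ and $\|b_l\|\le\sqrt{R_l/\beta'_l}+\omega$. Hence $\|A_0+\lambda I\|\le L_0/\sigma$ for a suitable $L_0$. We take the quadratic function whose gradient is

$$g(x)=G_0+\lambda x+A_0(x-X^0).$$

*Step 5. The iterates.* Put $h_0=0$. We claim that, in phase $j$,

$$x^k=X^k-\theta_kh_j,\qquad \theta_k=\prod_{t_j<i\le k}(1-\alpha_i/\beta_j),$$

with $\theta_k=0$ in phase $0$. Notice that $\theta_k\in[0,1]$ and that $\theta_k=0$ once the step $\beta_j$ has been taken. At the claimed point,

$$g(x^k)=(F_j+\lambda X^k)-\theta_kh_j/\beta_j+\big(\varepsilon^{-1}e_{u_j}+\theta_k\omega e_{q_j}\big), \tag{5.9}$$

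where the terms containing $\theta_k$ are omitted in phase $0$. The last bracket is nonnegative and is supported on variables that stay at their bounds, so the projection cancels it.

If step $k+1$ is an event, then $\theta_k=0$, and the claim for $k+1$ is (5.5). Otherwise the other terms of (5.9) lead to $X^{k+1}-\theta_{k+1}h_j$, and we must check that this point is feasible.

This is clear if $\theta_k=0$. If $\theta_k\ne0$, then $\alpha=\alpha_{k+1}\le\beta_j$, and the point equals

$$\Big(1-\frac\alpha{\beta_j}\Big)x^k+\frac\alpha{\beta_j}\big(X^k-\beta_j(F_j+\lambda X^k)\big).$$

The step $\beta_j$ is still to come in this phase. So the point in the last bracket lies on the segment between $X^k$ and a later point of the trajectory $X$, and it is feasible. The claim follows.

By (5.4), the $w$-part of $F_j$ has the same norm as that of $\bar F_j$, which is less than $1/5$. The jumps and the term $\theta_kh_j$ contribute at most $1/5+O(\sqrt{\omega\beta_0})$ to $\|w^k\|$. Together with (5.9), this proves (i).

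For (ii), take $\nu=\varepsilon^{-1}e_{u_0}$ and $v^k=-(F_0+\lambda X^k)$. Since $t_1>1$, we have $\alpha_1A_0v^0=A_0(X^1-X^0)=0$. $\square$

## 6 Blocks with large gain

Lemma 3.1 gives a block of length $S$ a gain of order $1/S$. We now improve this by an arbitrarily large factor when a long block consists mainly of long steps.

**Proposition 6.1.** *For $\delta\in(0,p)$ and $B,G\ge1$, there is $S_*$ such that every block $I$ with*

$$S_*\le S:=|I|\le\kappa/18,\qquad \sum_{\alpha\in I}\alpha^\delta\le BS^\delta$$

*has gain $G/S$.*

Proof: Divide the steplengths by $S$ and multiply the cost by $S$. The steps $\alpha_1,\dots,\alpha_n$ of $I$ now satisfy $\sum\alpha_k=1$ and $\sum\alpha_k^\delta\le B$. The permitted spectrum becomes $[S/\kappa,S]$, which contains $[1/18,S]$, and we must prove gain $G$.

Below, a *constant* is a positive number depending only on $\delta$, $B$, and $G$. We take $S$ large after all constants have been chosen.

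*Step 1. The distribution of the steps.* The bound on $\sum\alpha_k^\delta$ has two consequences:

(a) Any steps of total length at least $t$ include one of length at least $(t/B)^{1/(1-\delta)}$. The steps shorter than $\sigma$ have total length at most $B\sigma^{1-\delta}$.

Suppose that steps $\alpha$ and $\alpha'$ are separated by steps of total length $D$. By Lemma 3.1 and (3.1), $I$ has gain

$$\frac{\alpha\alpha'}{4\cdot18^3\max\{D,1/S\}}.$$

The same bound holds with $\alpha'=1$ if $D$ is the total length between $\alpha$ and an end of $I$. If any of these gains is at least $G$, we are done. So, with $G'=4\cdot18^3G$, we may assume that

$$\max\{D,1/S\}\ge\alpha\alpha'/G' \tag{6.1}$$

for all pairs, where the ends of $I$ count as steps of length $1$. This implies the following.

(b) For any $a,\rho'\in(0,1]$ there is $a'>0$ such that, for large $S$, each step of length at least $a$, and also the right end of $I$, is preceded by a step of length at least $a'$. This step and the steps between the two have total length at most $\rho'$.

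Indeed, choose $t\le a/G'$ with $t(1+G'/a)\le\rho'$. Take the shortest run immediately to the left that has length at least $t$. It exists by (6.1). Again by (6.1), its leftmost step has length at most $G't/a$. So the run has length at most $\rho'$, and (a) applies to it.

*Step 2. The choice of events.* Put

$$\pi_k=\prod_{i\le k}(1-\alpha_i\lambda)\in[8/9,1],\qquad \tau_k=\alpha_k/\pi_k .$$

By (a), some step $k_1$ has length at least $a_0=B^{-1/(1-\delta)}$. By (6.1), the steps before it have total length at least $D_0=a_0/G'$.

Let $a_1\le a_0$ be a small constant. Apply Lemma 4.1 to the numbers $\tau_k$ with $k>k_1$. The terms $a_t$ of that lemma are the $\tau_k$ with $\alpha_k\ge a_1$, and the $\sigma_i$ are the sums of the remaining runs. By (6.1), $\sigma_i\ge a_1^2/G'$. By subadditivity,

$$\sum_i\sigma_i^p\le\sum_{\alpha_k<a_1}\tau_k^p\le2Ba_1^{p-\delta}.$$

We obtain indices $k_1<\dots<k_r$ with $r\le1/a_1$ such that, in the notation of Lemma 4.2,

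$$\Lambda:=\prod_{i=1}^r\frac{\tau_{k_i}}{S_i}\ge a_0\big(2Ba_1^{p-\delta}\big)^{-1/p}.$$

Since $\delta<p$, we can fix $a_1$ so that the right-hand side is at least $1458\,G/D_0$.

Let $Q$, $\rho$, and $K$ be given by Lemma 4.2 for $r_0=1/a_1$ and the lower bound $a_2=a_1^2/G'$. In each gap $i\ge1$, apply (b) at its right end with $\rho'=\rho a_2/4$, and mark the step found. By (6.1), the rest of the gap after this step still has length bounded below by a constant. Repeat with this constant in place of $a_2$, until $Q$ steps are marked.

The resulting parts satisfy $0<T_{j+1}\le\rho T_j$. The number $M$ of events is bounded by a constant, and all events have length at least a constant $a$.

Lemma 4.2 now gives $s_j$ and $\zeta^k$. The points $\xi^k=\pi_k\zeta^k$ satisfy the recurrence and the inequalities of Lemma 5.1. Let $\beta_0$ and $L_0$ be the constants of that lemma, and put $\sigma=2L_0/S$.

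By (a) and (6.1), for large $S$, each event is followed within $I$ by a step of length at least $\sigma$. The first such step has length at most

$$G'\max\{B\sigma^{1-\delta},1/S\}/a\le\beta_0 .$$

So Lemma 5.1 applies. Denote the resulting Hessian by $A_c$, the vector of bounds by $\ell$, and the iterates by $x^k$. The spectrum of $A_c$ lies in $[\lambda,S/2]$.

*Step 3. The stage.* The problem just obtained needs an exact driving force, whereas our input receives uncontrolled increments. We insert a variable $m'$ that is pressed against an upper bound and thereby screens them off.

By scaling, we may assume that $J=1$. Put $\bar m=D_0/18$, $k_*=k_1-1$, and $e=v^0/\|v^0\|$. The stage has variables $(m,m',\tilde x)$, cost

$$\lambda(m^2-mm'+m'^2)+\tfrac12\tilde x^TA_c\tilde x+\vartheta\langle\nu,\tilde x\rangle-\tfrac\lambda2m'\langle e,\tilde x\rangle,$$

and constraints

$$m'\le\bar m,\qquad \tilde x\ge\vartheta(\ell-x^\circ).$$

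The number $\vartheta>0$ and the point $x^\circ$ of the segment $[x^0,x^{k_*}]$ are chosen below. By Lemma 5.1(ii), the solution is $0$. The spectrum lies in $[\lambda/2,S]=[1/18,S]$, and there are at most $6M+5\le6(n+1)$ variables.

Initially $\tilde x=\psi e$, and the stage behaves as the problem in $(m,m',\psi)$ with cost

$$\lambda\big(m^2-mm'+m'^2+\tfrac12\psi^2-\tfrac12m'\psi\big),\qquad m'\le\bar m .$$

This problem does not depend on $\vartheta$ or $x^\circ$. Attach it to the given chain and run it up to time $k_*$.

As long as $m'\ge0$, we have $m\ge1-2\lambda=7/9$, whatever the increments are. By induction, $m'$ and $\psi$ are nondecreasing, with $0\le\psi\le m'/2$, and $m'$ rises with speed at least $\lambda/2$ until it reaches $\bar m$. This happens by time $k_*$. The value $\psi_*$ of $\psi$ at that time satisfies $\psi_*\le(1-\pi_{k_*})\bar m/2$, so its speed is

$$v_*=\lambda(\bar m/2-\psi_*)\ge\pi_{k_*}\lambda\bar m/2 .$$

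Now define

$$\vartheta=v_*/\|v^{k_*}\|,\qquad x^\circ=x^{k_*}-(\psi_*/\vartheta)e .$$

The $\xi$-part of $v^{k_*}$ is $-e_0$, so $1\le\|v^{k_*}\|\le2$ and

$$D_0/729\le\vartheta\le1/324 .$$

Moreover,

$$\frac{\psi_*}{\vartheta}\le\frac{(1-\pi_{k_*})\|v^{k_*}\|}{\pi_{k_*}\lambda}=\|x^{k_*}-x^0\|.$$

Thus $x^\circ$ lies on the required segment, and all points $\psi e$ with $0\le\psi\le\psi_*$ are feasible. The stage therefore does follow the three variable problem up to time $k_*$.

For $m'=\bar m$ and $\tilde x=\vartheta(x-x^\circ)$, the gradient of the stage with respect to $\tilde x$ is $\vartheta g(x)$, where $g$ is the gradient from Lemma 5.1. Hence

$$\tilde x^k=\vartheta(x^k-x^\circ)\qquad(k\ge k_*)$$

as long as $m'$ stays at its bound. By (4.2) and $\|w^k\|\le1$, these points satisfy $\langle e,\tilde x^k\rangle\ge-3\vartheta$. So $m-2\bar m+\frac12\langle e,\tilde x^k\rangle>0$, and $m'$ stays at its bound to the end of the block.

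As the output we take the negative of the $e_r$-coordinate in the $\xi$-part of $\tilde x$. It is free. By (4.2), it is never positive and it vanishes at time $n$. By Lemma 5.1(i) and (4.3), its final speed is

$$\vartheta\langle e_r,s_M\rangle\ge\vartheta\Lambda/2\ge G .\qquad\square$$

## 7 Rate of convergence

**Theorem 7.1.** *For every $\gamma\in(0,p)$, there are $c,C>0$ with the following property. For any $\kappa\ge2$, $N\ge1$, and $\alpha_1,\dots,\alpha_N>0$, there is a problem (1.1) with at most $6(N+1)$ variables and spectrum in $[1/\kappa,1]$, and a point $x^0\in\Omega$ with $\|x^0-\widehat x\|=\|x^0-\widehat x\|_\infty=1$, such that each of the numbers*

$$\|x^N-\widehat x\|,\qquad \|x^N-\widehat x\|_\infty,\qquad \left(\frac{f(x^N)-f(\widehat x)}{f(x^0)-f(\widehat x)}\right)^{1/2},\qquad \frac{\|g^P(x^N)\|}{\|g^P(x^0)\|}$$

*is at least $c\exp(-CN\kappa^{-\gamma})$.*

Proof: Fix $\delta\in(\gamma,p)$, and put

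$$B_1=\frac{\delta}{\delta-\gamma},\qquad H_*=\frac{\kappa}{72B_1}.$$

If $H_*<1$, then $\kappa$ is bounded by a constant and one variable suffices. Indeed, the Chebyshev bound gives $t\in[1/2,1]$ with $|\prod(1-\alpha_kt)|\ge6^{-N}$. So assume that $H_*\ge1$.

Let $I$ be the whole sequence of steps. Suppose that we have built a chain of speed $v$ at time $N$, whose first and last stages are elementary with $T=4H$. Their common parameter is $\lambda=1/(36H)$.

The initial point is the unit vector of the first input. Hence $f(x^0)-f(0)=\lambda$. Since the tangent cones at $x^0$ and at $0$ coincide, we also have $\|g^P(x^0)\|\le\|Ax^0\|=\sqrt5\lambda$.

In the last stage, $\lambda(m-2y)\ge v$ and $y$ is free. It follows that

$$\|g^P(x^N)\|\ge v,\qquad f(x^N)-f(0)\ge\lambda(m^2-my+y^2)\ge\frac{v^2}{4\lambda}.$$

After the rotations of Section 2, we have $|m|\le\sqrt2\,\|x^N\|_\infty$ and $|y|\le\|x^N\|_\infty$. So all four numbers in the theorem are at least $v/(4\lambda)\ge Hv$. It remains to choose $H$ and bound $Hv$ from below.

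Let $n(h)$ be the number of steps of length at least $h$. Choose $H$ to maximize $n(h)h^\gamma$ over $0<h\le H_*$, and put $n=n(H)\ge1$. For $0<h\le H_*$,

$$W_h(I)=\int_0^1\delta t^{\delta-1}n(th)\,dt\le B_1n\,(H/h)^\gamma. \tag{7.1}$$

Choose a constant $G_1\ge1$ such that

$$G_1^{1/4}\ge2\exp\big(C_0(2+B_1)\big).$$

Let $S_*\ge1$ be given by Proposition 6.1 for $B=4B_1(18G_1)^\delta$ and $G=4B_1G_1$. Put $H_0=18G_1S_*$.

*Case 1: $H\le H_0$.* By (7.1), $W_{H_*}(I)\le B_1N(H_0/H_*)^\gamma$, which is at most a constant times $N\kappa^{-\gamma}$. Lemma 3.2, used with $H_*$ in place of $H$, gives the assertion.

*Case 2: $H>H_0$ and $n=1$.* Then $W_H(I)\le B_1$, and Lemma 3.2 gives $Hv\ge\exp(-C_0(1+B_1))$.

*Case 3: $H>H_0$ and $n\ge2$.* The steps of length at least $H$ split $I$ into gaps $I_0,\dots,I_n$ with $\sum W_H(I_i)\le B_1n$. Call $I_i$ *good* if $0<i<n$ and $W_H(I_i)\le4B_1$. The number of good gaps is at least $n-1-n/4\ge n/4$.

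Every good gap has gain $G_1/H$. If $|I_i|\le H/(18G_1)$, this follows from Lemma 3.1. Otherwise

$$S_*\le|I_i|\le4B_1H\le\kappa/18,\qquad \sum_{\alpha\in I_i}\alpha^\delta\le4B_1H^\delta\le B|I_i|^\delta,$$

and Proposition 6.1 gives the gain $G/|I_i|\ge G_1/H$.

We use Lemma 3.2 for the other gaps, which include the first and the last. By (3.1),

$$Hv\ge2^{-n}\,G_1^{n/4}\exp\big(-C_0(n+1+B_1n)\big)\ge1 .\qquad\square$$

Let $N(\kappa,\varepsilon)$ be the least $N$ for which some $N$ positive steplengths guarantee $\|x^N-\widehat x\|\le\varepsilon\|x^0-\widehat x\|$ for all problems (1.1) of any dimension with spectrum in $[1/\kappa,1]$, and for all $x^0\in\Omega$.

**Corollary 7.2.** *For every $\gamma\in(0,p)$, there are $c_1,C_1,\varepsilon_0>0$ such that*

$$c_1\kappa^\gamma\log(1/\varepsilon)\le N(\kappa,\varepsilon)\le C_1\kappa^p\log(1/\varepsilon)\qquad(\kappa\ge2,\ 0<\varepsilon\le\varepsilon_0).$$

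*Moreover, if an infinite sequence of positive steplengths guarantees $\|x^k-\widehat x\|\le K\eta^k\|x^0-\widehat x\|$ for all $k$ and all these problems, then $\eta\ge\exp(-C\kappa^{-\gamma})$, whatever the constant $K$.*

Proof: Both lower bounds follow from Theorem 7.1, the second by letting $N\to\infty$. For the upper bound, combine Theorem 2.1 with

$$f(x)-f(\widehat x)\ge\frac{\|x-\widehat x\|^2}{2\kappa}\qquad(x\in\Omega).$$

Any $n=2^k-1\ge(4\kappa)^p$ steps of that theorem then halve the error, and this cycle can be repeated. $\square$

## 8 Arbitrary steplength rules

The problem in Theorem 7.1 depends on the steplengths. In the maximum norm, this dependence can be removed.

**Theorem 8.1.** *Let $\gamma$, $c$, and $C$ be as in Theorem 7.1. For any $\kappa\ge2$, $N\ge1$, and $\alpha_{\max}>0$, there is a single problem (1.1) with spectrum in $[1/\kappa,1]$, and a point $x^0\in\Omega$ with $x^0\ne\widehat x$, such that*

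$$\|x^k-\widehat x\|_\infty\ge\tfrac c2\exp(-Ck\kappa^{-\gamma})\,\|x^0-\widehat x\|_\infty$$

*for all $1\le k\le N$ and all $\alpha_1,\dots,\alpha_k\in[0,\alpha_{\max}]$.*

Proof: We may assume that $c\le1$. For each $k\le N$ and each point of $[0,\alpha_{\max}]^k$, discard the zero steps and take the problem given by Theorem 7.1. If all steps are zero, take any one of these problems.

The iterate $x^k$ depends continuously on the steplengths, so the estimate with $c/2$ holds in a neighborhood of the chosen point. Finitely many such neighborhoods cover the $N$ cubes. Take the direct sum of the corresponding problems. The iteration acts on each summand separately, and each summand has initial error $1$ in the maximum norm. $\square$

The theorem applies to any way of selecting steplengths in $[0,\alpha_{\max}]$, including Barzilai–Borwein rules, searches along the projection arc, random choices, and rules that know the solution.

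This problem is not hard for all first order methods. The accelerated projected gradient method with constant momentum [2, Section 10.7.7] also acts on the summands separately. Each summand has initial Euclidean error $1$ and initial cost gap at most $1$. So that method reaches the error $\varepsilon$ in the maximum norm in $O(\sqrt\kappa\log(\kappa/\varepsilon))$ iterations.

## 9 Comments and conclusions

We have shown that the best exponent of $\kappa$ attainable by gradient projection with positive steplengths chosen in advance is $1/\log_2(1+\sqrt2)$, even when the cost is quadratic and the constraints are simple bounds. Superrelaxation thus improves on the exponent $1$ of a fixed steplength, but cannot reach the exponent $1/2$ that it attains without constraints. A method with the latter worst case rate needs something more, such as momentum. The lower bound concerns the iteration (1.2), and it does not apply to MPRGP, which also takes conjugate gradient steps.

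Two questions remain open. Our constants deteriorate as $\gamma\to p$, so we do not obtain the endpoint $\gamma=p$, which is known for general smooth functions [9]. Also, Theorem 8.1 relies on the maximum norm and on a very large dimension. We do not know the best exponent for adaptive steplengths in the Euclidean norm. It may be smaller than $p$, since adaptive steplengths have been reported to beat the silver rate in unconstrained smooth minimization [16].

## References

[1] J. M. Altschuler and P. A. Parrilo, *Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule*, J. ACM 72, 2025.

[2] A. Beck, *First-Order Methods in Optimization*, SIAM, Philadelphia, 2017.

[3] E. G. Birgin, J. M. Martínez, and M. Raydan, *Nonmonotone spectral projected gradient methods on convex sets*, SIAM J. Optim. 10, 1196–1211, 2000.

[4] J. Bok and J. M. Altschuler, *Accelerating proximal gradient descent via silver stepsizes*, Conference on Learning Theory, 2025; arXiv:2412.05497.

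[5] Y.-H. Dai and R. Fletcher, *Projected Barzilai–Borwein methods for large-scale box-constrained quadratic programming*, Numer. Math. 100, 21–47, 2005.

[6] Z. Dostál, M. Domorádová, and M. Sadowská, *Superrelaxation and the rate of convergence in minimizing quadratic functions subject to bound constraints*, Comput. Optim. Appl. 48, 23–44, 2011.

[7] Z. Dostál and J. Schöberl, *Minimizing quadratic functions subject to bound constraints with the rate of convergence and finite termination*, Comput. Optim. Appl. 30, 23–43, 2005.

[8] B. Grimmer, K. Shu, and A. L. Wang, *Composing optimized stepsize schedules for gradient descent*, arXiv:2410.16249, 2024.

[9] Y. Jeong and Y. Hong, *Silver rate is sharp for gradient descent*, arXiv:2611.30100, 2026.

[10] M. Jung, H. Cho, and C. Yun, *Stronger lower bounds for (non-)anytime acceleration of gradient descent*, arXiv:2609.04032, 2026.

[11] K. Liu and Y. Ye, *Silver rate is (almost) optimal for gradient descent: the strongly convex case*, arXiv:2609.26873, 2026.

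[12] J. Ma and Y. Chen, *A lower bound for stepsize-based acceleration of gradient descent*, arXiv:2608.10418, 2026.

[13] Y. Ye and K. Liu, *Silver rate is (almost) optimal for gradient descent*, arXiv:2609.09152, 2026.

[14] D. Young, *On Richardson's method for solving linear systems with positive definite matrices*, J. Math. and Phys. 32, 243–255, 1953.

[15] Z. Zhang and R. Jiang, *Accelerated gradient descent by concatenation of stepsize schedules*, arXiv:2410.12395, 2024.

[16] *Adaptive gradient descent breaks the silver rate*, arXiv:2612.38130, 2026.
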